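# NECESSARY AND SUFFICIENT CONDITIONS WITHOUT CONCAVITY FOR BOUNDARY CONTROL OF MULTIDIMENSIONAL WAVES WITH SUBQUADRATIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the semilinear wave equation in two or more space dimensions, starting from rest, with an unconstrained Dirichlet control on the whole lateral boundary. The nonlinearity is Lipschitz and the objective has subquadratic growth. No concavity is assumed. We prove that there is no duality gap, so that a pointwise sufficient condition of Arrow's type is also necessary for global optimality. For real constant coefficient operators of principal type and any order, with free boundary values and no boundary cost, this holds for all such data if and only if the characteristic cone is not contained in finitely many hyperplanes. The proof uses a Kakeya construction. The result fails for waves in one space dimension and for quadratic growth.

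**KEY WORDS:** Optimal control; Distributed parameter systems; Maximum principle; Duality; Kakeya sets

## 1. Introduction

Consider the problem

$$\max J(x,u)=\int_\Omega F(x,u,t)\,dt+\int_\Sigma G(x,t)\,d\sigma \tag{1.1}$$

subject to

$$Ax=f(x,u,t),\qquad u(t)\in K. \tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $\Sigma\subset\partial\Omega$, the state $x$ is scalar, and $A$ is a linear partial differential operator with formal adjoint $A'$. The Hamiltonian is $H=F+\lambda f$.

Derzko, Sethi and Thompson [5] derived a maximum principle for this problem. Following Arrow [2] and Mangasarian [14], they showed it to be sufficient when $\max_uH$ is concave in $x$ and $G$ has a similar property. They noticed that concavity is used only through a supporting inequality at the candidate state. In effect, their condition says that $(x^*(t),u^*(t))$ maximizes

$$H(x,u,\lambda(t),t)-x\,A'\lambda(t) \tag{1.3}$$

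over the state and the control together. For nonconcave problems this is normally much stronger than optimality, so the necessary and the sufficient conditions do not meet.

We show that they do meet for an important class of problems with boundary controls, a case left open in [5]. We assume that $f$ is Lipschitz in $x$ and that $F$ and $G$ grow at most like $|x|^p$ with $p<2$. There are two settings.

- For the wave equation at rest initially, with unconstrained Dirichlet control on the whole lateral boundary, (1.3) and its boundary counterpart characterize global optimality when there are at least two space dimensions.
- For a real constant coefficient operator of principal type, with free boundary values and no boundary cost, (1.3) characterizes global optimality for all data exactly when the characteristic cone is curved.

Whenever this holds, the optimal value equals that of a convex problem in $\lambda$, whether or not an optimal control exists. Local maxima in the $L^p$ sense are then global.

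Earlier results on global optimality are of other kinds. Lyapunov's convexity theorem removes duality gaps caused by nonconcavity in the control [3], but does not deal with nonconcavity in the state. For ordinary differential equations there is an exact duality with nonlinear verification functions [18]. Its multidimensional version can have a gap [12]. For semilinear elliptic equations, a small adjoint function guarantees global optimality [1], while in general there are local optima that are not global [16]. The relaxation theory of [8] requires a symbol of constant rank, which excludes the wave operator. I know of no earlier theorem giving the necessity of (1.3) for general nonconcave problems governed by a wave equation.

The difficulty is that an oscillation of the state cannot be confined to one place: it travels along a whole ray. We use many rays, which are spread out in a prescribed region and overlap in a set of small measure elsewhere. Their energy is conserved, but outside that region a subquadratic objective hardly sees it.

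This use of Kakeya sets goes back to Fefferman [7]. Our arrangement of rays is a variant of Keich's [11], and has set-theoretic predecessors in [4, 6]. We pass from Gaussian oscillations to two-valued ones by a stopping argument like that in [15]. The final duality argument is standard [17].

## 2. Preliminaries

Let $n\ge2$ and $A=P(\partial)$, where $P$ is a real polynomial of degree $m\ge1$ with homogeneous parts $P_j$. Then $A'=P(-\partial)$. The characteristic cone is

$$\mathcal C=\{\xi\in\mathbb R^n\setminus\{0\}:P_m(\xi)=0\}.$$

The operator is of *principal type* if $\nabla P_m\neq0$ on $\mathcal C$. We call $\mathcal C$ *flat* if it lies in finitely many hyperplanes through the origin, and *curved* otherwise.

**Lemma 1.** *Let $A$ be of principal type.*

*(a) If $\mathcal C$ is curved, then $m\ge2$, and there is a smooth curve $\xi(\alpha)$ in $\mathcal C$ along which the direction of $\nabla P_m$ has nonzero derivative at $\alpha=0$.*

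*(b) If $\mathcal C$ is flat, then $P_m=E\,l_1\cdots l_k$, where $E$ has no zero in $\mathbb R^n\setminus\{0\}$ and the $l_j$ are pairwise nonproportional real linear forms. If $n\ge3$, then $k\le1$.*

*Proof.* (a) For $m=1$ the cone is flat. In general $\mathcal C$ is a smooth hypersurface with finitely many components, since it meets the unit sphere in a compact manifold. If its normal direction were locally constant, Euler's identity $\xi\cdot\nabla P_m=0$ would put each component in a hyperplane.

(b) Remove all real linear factors from $P_m$ and call the quotient $E$. Near a real zero $\xi\neq0$, the zero set of $E$ would be a smooth hypersurface contained in finitely many hyperplanes. It would contain an open piece of one of them, giving a further linear factor. Finally, two of the $l_j$ cannot have a common zero $\xi\neq0$, since $\nabla P_m$ would vanish there. ∎

We use Hörmander's inequality [9], [10, §10.3]. If $Q$ is a polynomial, $Q^{(\alpha)}$ is any of its derivatives, and $\varphi$ is supported in a fixed bounded set, then

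$$\|Q^{(\alpha)}(\partial)\varphi\|_{H^j}\le C\|Q(\partial)\varphi\|_{H^j},\qquad j\in\mathbb Z. \tag{2.1}$$

For $j=0$ the constant depends only on that set and on the degree of $Q$.

### The two boundary value problems

**Case I.** The operator $A$ is of principal type, $\Omega$ is a nonempty bounded open set, and $\Sigma=\emptyset$. For $g\in L^2(\Omega)$, a solution of $Ax=g$ is any distribution solution in $L^2(\Omega)$. Thus all boundary values are at the controller's disposal.

**Case II.** Here $t=(\tau,z)$ and $A=\partial_\tau^2-\Delta_z$. With $D\subset\mathbb R^d$ a bounded smooth domain, put

$$\Omega=\{(\tau,z):z\in D,\ \operatorname{dist}(z,\partial D)<\tau<T\},\qquad \Sigma=(0,T)\times\partial D.$$

The equation $Ax=g$ is solved in $(0,T)\times D$ with zero initial data, with $g\in L^2(\Omega)$ extended by zero, and with $x|_\Sigma=b$. The control $b\in L^2(\Sigma)$ is arbitrary. By finite speed of propagation the solution vanishes outside $\Omega$.

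By [13], the solution for $g=0$ is given by a bounded operator $B:L^2(\Sigma)\to L^2(\Omega)$. For $b=0$, the map from $L^2$ sources in the cylinder to solutions is bounded into $H^1$, and hence compact into $L^2$.

In both cases let $X=\Omega\cup\Sigma$, with volume measure on $\Omega$ and surface measure on $\Sigma$. We regard a solution together with its boundary control as one function in $L^2(X)$. Functions given only on $\Omega$ are set to zero on $\Sigma$. Let $\mathcal N\subset L^2(X)$ be the space of solutions of $Ax=0$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega)$.

**Lemma 2.** *In Case II, and in Case I with a curved cone, there is a compact operator $R$ on $L^2(\Omega)$ such that the solutions of $Ax=g$ are*

$$x=Rg+h,\qquad h\in\mathcal N. \tag{2.2}$$

*Given $\varepsilon>0$, we can choose $R$ and an equivalent norm on $L^2(\Omega)$ so that $\|R\|<\varepsilon$.*

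*Proof.* In Case II let $Rg$ be the solution with $b=0$. It satisfies

$$\|Rg(\tau)\|_{L^2(D)}\le\int_0^\tau(\tau-\tau')\|g(\tau')\|_{L^2(D)}\,d\tau'.$$

So $\|R\|\le\rho^{-2}$ in the norm $\|e^{-\rho\tau}g\|_2$.

In Case I choose $\theta$ with $P_m(\theta)\ne0$, and put $Q(\xi)=P(\rho\theta-\xi)$. Differentiating $Q$ along $\theta$ exactly $m-1$ times gives the operator

$$Q_1(\partial)=\pm(m-1)!\,\big[m\rho P_m(\theta)+P_{m-1}(\theta)-\nabla P_m(\theta)\cdot\partial\big].$$

For real $\psi\in C_c^\infty(\Omega)$, the derivative contributes nothing to $(Q_1(\partial)\psi,\psi)$. Hence (2.1) gives $\rho\|\psi\|_2\le C\|Q(\partial)\psi\|_2$ for large $\rho$. Equivalently,

$$\|e^{\rho\theta\cdot t}\varphi\|_2\le C\rho^{-1}\|e^{\rho\theta\cdot t}A'\varphi\|_2,\qquad\varphi\in C_c^\infty(\Omega). \tag{2.3}$$

The derivatives of $P_m$ of order $m-1$ span all linear forms. Otherwise $P_m$ would be invariant under translation along some $\xi\neq0$, and, as $m\ge2$, both $P_m$ and $\nabla P_m$ would vanish at $\xi$. So (2.1) also gives $\|\varphi\|_{H^1}\le C\|A'\varphi\|_2$.

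The map $A'\varphi\mapsto\varphi$ is therefore compact. Extend it by continuity, and then by zero on the orthogonal complement in the weighted space of (2.3). Let $R$ be its transpose with respect to $(\cdot,\cdot)$. Then $R$ is compact, $ARg=g$, and $\|R\|\le C/\rho$ in the dual weighted norm. ∎

### Adjoint functions

We call $\lambda\in L^2(\Omega)$ an *adjoint function* if $A'\lambda\in L^2(\Omega)$ and there is $\Gamma\lambda\in L^2(\Sigma)$ such that Green's formula

$$(\lambda,g)-(A'\lambda,x)=\int_\Sigma x\,\Gamma\lambda\,d\sigma \tag{2.4}$$

holds for every $g\in L^2(\Omega)$ and every solution of $Ax=g$.

In Case I this says that the boundary form vanishes. In Case II it says that $\lambda$ solves the backward wave equation with an $L^2(\Omega)$ source and zero terminal and Dirichlet data. Then $\Gamma\lambda$ is its outward normal derivative.

## 3. The Optimal Control Problem

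Let $K$ be a nonempty subset of a Euclidean space. The functions $f,F,G$ are measurable in $t$ and continuous in their other arguments. For some $p$ with $1\le p<2$, we assume

$$|f(x,u,t)-f(x',u,t)|\le C|x-x'|,\qquad |f(0,u,t)|^2\le c(u,t), \tag{3.1}$$

$$|F(x,u,t)|\le c(u,t)+C|x|^p,\qquad |G(x,t)|\le c_0(t)+C|x|^p. \tag{3.2}$$

Here $c_0\in L^1(\Sigma)$, and $c$ is a Borel function with $c(u,\cdot)\in L^1(\Omega)$ for every $u\in K$.

A measurable control $u:\Omega\to K$ is admissible if $c(u(\cdot),\cdot)$ is integrable. A pair $(x,u)$ is admissible if, in addition, $x\in L^2(X)$ solves (1.2). The restriction $p<2$ concerns only the state and the boundary control. A quadratic cost for $u$ is allowed.

For every admissible pair and every adjoint function, (2.4) gives

$$J(x,u)=\int_\Omega[H(x,u,\lambda,t)-xA'\lambda]\,dt+\int_\Sigma[G(x,t)-x\Gamma\lambda]\,d\sigma. \tag{3.3}$$

Hence $J(x,u)\le\mathcal D(\lambda)$, where $\mathcal D$ is the convex functional

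$$\mathcal D(\lambda)=\int_\Omega\sup_{x\in\mathbb R,\,u\in K}[H-xA'\lambda]\,dt+\int_\Sigma\sup_{x\in\mathbb R}[G-x\Gamma\lambda]\,d\sigma. \tag{3.4}$$

**Theorem 1.** *Assume (3.1) and (3.2) with $1\le p<2$. Consider Case I with a curved cone, or Case II with $d\ge2$.*

*(a) We have $\sup J=\min\mathcal D$, where the supremum is over admissible pairs and the minimum is over adjoint functions. The common value may be $+\infty$.*

*(b) An admissible pair $(x^*,u^*)$ is globally optimal if and only if there is an adjoint function $\lambda$ such that, for almost every $t$ and all $x\in\mathbb R$, $u\in K$,*

$$H(x,u,\lambda,t)-H(x^*,u^*,\lambda,t)\le(x-x^*)A'\lambda\quad\text{in }\Omega, \tag{3.5}$$

$$G(x,t)-G(x^*,t)\le(x-x^*)\Gamma\lambda\quad\text{on }\Sigma. \tag{3.6}$$

*(c) An admissible pair $(x^*,u^*)$ is globally optimal if, for some $\varepsilon>0$, it is optimal among the admissible pairs satisfying*

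$$\int_X|x-x^*|^p+\int_\Omega\min(|u-u^*|,1)<\varepsilon. \tag{3.7}$$

If the data are differentiable in $x$, then (3.5) is equivalent to three conditions of [5]: the adjoint equation $A'\lambda=\partial_xH$, the maximization of $H$ in $u$, and the supporting inequality for $\sup_uH$ at $x^*$.

The next theorem shows that the main restrictions cannot be dropped.

**Theorem 2.** *In each of the following situations there are data with $f=0$ for which $\sup J<\inf\mathcal D$, and for which an optimal pair exists but satisfies (3.5), (3.6) with no adjoint function:*

1. *Case I with any flat cone and any $p\in(1,2)$;*
2. *Case II with $d=1$ and any $p\in[1,2)$;*
3. *either case, if $p=2$ is allowed;*
4. *Case II with $p=1$, if $x$ is restricted to $[-1,1]$ on $\Sigma$, both in the problem and in (3.4), (3.6).*

Sections 4–6 use the hypotheses of Theorem 1. Theorem 2 is proved in Section 7.

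## 4. Construction of Oscillating Solutions

We measure errors $e\in L^2(X)$ by

$$\|e\|_*=\|e\|_{L^p(X)}+\sup\{\|Rg\|_2:|g|\le|e|\text{ in }\Omega\},\qquad [e]=\inf_{h\in\mathcal N}\|e-h\|_*.$$

The first expression is a norm, because a function dominated by $|e|+|e'|$ is a sum of functions dominated by $|e|$ and $|e'|$. The second is a seminorm.

Clearly $\|e\|_*\le C\|e\|_2$. There is also a function $\epsilon_*(\delta)$, tending to zero with $\delta$, such that

$$\|e\|_*\le\epsilon_*(\delta)\|e\|_2\quad\text{if }\{e\ne0\}\text{ has measure at most }\delta. \tag{4.1}$$

For the first term this is Hölder's inequality, since $p<2$. For the second, an $L^2$ bounded sequence carried by sets whose measures tend to zero converges weakly to zero, and $R$ is compact.

The aim of this section is the following result.

**Oscillation Theorem.** *For every $v\in L^2(X)$ there are measurable functions $s_k:X\to\{-1,1\}$ such that $s_k\to0$ weakly in $L^2(X)$ and $[vs_k]\to0$.*

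For example, take Case II and $v=0$ on $\Sigma$. Then boundary controls of arbitrarily small $L^p$ norm produce waves whose modulus approximates the arbitrary function $|v|$ in $L^p(\Omega)$.

### Amplitudes

Call a bounded continuous real function $a$ on $X$ an *amplitude* if, for some $\xi\ne0$, the $L^2(X)$ distances from $a\cos(N\xi\cdot t)$ and $a\sin(N\xi\cdot t)$ to $\mathcal N$ tend to zero as $N\to\infty$. Let $\mathcal W$ be the convex cone of finite sums of squares of amplitudes. Classical geometrical optics supplies the amplitudes we need.

**Lemma 3.** *Let $\xi\in\mathcal C$, and let $a$ be real and satisfy*

$$\nabla P_m(\xi)\cdot\nabla a+P_{m-1}(\xi)a=0. \tag{4.2}$$

*In Case I suppose that $a$ is smooth on $\mathbb R^n$. In Case II suppose that it is smooth on $[0,T]\times\overline D$ and vanishes near $\tau=0$. Then $a$ is an amplitude.*

*Proof.* In Case I write $P(\partial+iN\xi)=\sum_{j=1}^m(iN)^{m-j}A_j$, where $A_1$ is the operator in (4.2). Starting with $a_0=a$, solve

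$$A_1a_j=-(A_2a_{j-1}+\dots+A_{j+1}a_0),\qquad 1\le j\le m-1,$$

by integration along lines. Then $x_N=e^{iN\xi\cdot t}\sum_{j=0}^{m-1}(iN)^{-j}a_j$ satisfies $Ax_N=O(1/N)$ on $\Omega$. Take the real and imaginary parts of $x_N-RAx_N$.

In Case II, $A(ae^{iN\xi\cdot t})=(Aa)e^{iN\xi\cdot t}$ tends weakly to zero. Subtract the solution with this source and zero data, which tends to zero in $L^2$ by compactness. ∎

### A family of lines

Fix $0<r<1\le T_1$ and an integer $q\ge2$. Choose points $\tau_1,\dots,\tau_L$ of the set $\{r\le|\tau|\le T_1\}$ so that every point of that set is within $1/q$ of one of them. List the negative ones first, in increasing order, as $\tau_1,\dots,\tau_{L'}$. Then list the positive ones in decreasing order.

For $k\in\{0,\dots,q-1\}^L$ put

$$p_k(\tau)=\sum_{i=1}^Lk_iq^{-i}(\tau-\tau_i).$$

This is an affine function with slope $\alpha_k\in[0,1)$. Let $\beta$ be a smooth function of period 1, supported in $[0,q^{-L}]+\mathbb Z$, with $\beta^2\le2$ and $\int_0^1\beta^2=q^{-L}$. Define

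$$M(\tau,\theta)=\sum_k\beta^2(\theta-p_k(\tau)),\qquad\text{so that}\quad\int_0^1M(\tau,\theta)\,d\theta=1. \tag{4.3}$$

**Lemma 4.** *There is a constant $C$, depending only on $T_1$, such that*

$$\operatorname{meas}\{\theta\in[0,1]:M(\tau,\theta)>0\}\le C/q\qquad\text{if }r\le|\tau|\le T_1, \tag{4.4}$$

$$M(\tau,\theta)\le C(r-|\tau|)^{-2}\qquad\text{if }|\tau|<r. \tag{4.5}$$

*Proof.* For (4.4), choose $i$ with $|\tau-\tau_i|\le1/q$ and fix $k_1,\dots,k_{i-1}$. The $i$th term of $p_k(\tau)$ varies by at most $q^{-i}$. The later terms together vary by at most $2T_1q^{-i}$. So, modulo 1, the corresponding summands in (4.3) are supported in one interval of length $(2T_1+2)q^{-i}$. There are $q^{i-1}$ choices of the fixed digits, which gives (4.4).

For (4.5), put $\rho=r-|\tau|$ and $w_i=|\tau-\tau_i|\ge\rho$. Write $p_k(\tau)=p'+p''$, the sums over $i\le L'$ and $i>L'$. In each of these ranges $w_i$ decreases. If two digit strings first differ at $i\le L'$, their values of $p'$ differ by at least

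$$q^{-i}w_i-\sum_{j=i+1}^{L'}(q-1)q^{-j}w_j\ge w_iq^{-L'}\ge\rho q^{-L'}.$$

In the same way, distinct strings in the second range give values of $p''$ at least $\rho q^{-L}$ apart. Also $|p''|\le2T_1q^{-L'}$.

Suppose that $p_k(\tau)$ lies in a given interval of length $q^{-L}$. There are at most $1+(2T_1+1)/\rho$ choices for the first string. For each of them there are at most $1+1/\rho$ choices for the second. Since $|p_k(\tau)|\le2T_1$, only boundedly many integer translates of the interval contribute to (4.3). This proves (4.5). ∎

### Prescribing the intensity

Call a nonnegative $\mu\in L^1(\Omega)$ *attainable* if some sequence in $\mathcal W$ is bounded in $L^1(X)$ and converges to $\mu$ in measure on $X$. In particular, the sequence must converge to zero in measure on $\Sigma$.

**Lemma 5.** *The attainable functions are dense among the nonnegative functions in $L^1(\Omega)$.*

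*Proof.* Fix $t_0\in\Omega$. By Lemma 1 there are affine coordinates $(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$, centered at $t_0$, and a curve $\xi(\alpha)$ in $\mathcal C$ for which (4.2) reads

$$\partial_\tau a+\omega(\alpha)\cdot\nabla_ya+\kappa(\alpha)a=0,\qquad\omega(0)=0,\quad\omega_1(\alpha)=\alpha. \tag{4.6}$$

Choose $T_1\ge1$ with $|\tau|\le T_1$ on $X$. Take $r<1$ so small that the box $|\tau|\le r$, $|y|\le r$ lies in $\Omega$.

In Case II we take $\tau$ to be shifted time, and any light ray through $t_0$ can serve as the line $y=0$. Choose it transversal to $\mathbb R\times\partial D$, and such that, followed backward, it reaches the boundary after the initial time. The second condition holds for directions near that of a closest boundary point, by the definition of $\Omega$. The first holds for almost every direction, by Sard's theorem.

For small $r$, the component of $\{|y|\le2r\}\cap(\mathbb R\times\overline D)$ containing $t_0$ then avoids the initial time. It meets the lateral boundary transversally, so $y$ is a local coordinate there. In Case II the functions $w$ and $a_k$ below are kept on this component and set to zero elsewhere.

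Let $\chi\in C_c^\infty(\{|y|<r\})$ and $w=e^{-2\kappa(0)\tau}\chi(y)^2$. We claim that

$$\mu=w\,\mathbf 1_{\{|\tau|<r\}} \tag{4.7}$$

is attainable. For small $\delta>0$ put

$$a_k=e^{-\kappa(\delta\alpha_k)\tau}\,\chi\big(y-\tau\omega(\delta\alpha_k)\big)\,\beta\big(y_1/\delta-p_k(\tau)\big).$$

The last factor is a function of $y_1-\delta\alpha_k\tau$. Hence $a_k$ satisfies (4.6) with $\alpha=\delta\alpha_k$, and is an amplitude. For fixed $q$ and $\delta\to0$,

$$\sum_ka_k^2=w\,M(\tau,y_1/\delta)+o(1)\quad\text{uniformly on }X. \tag{4.8}$$

If $\Phi(\tau,\theta)$ is continuous and of period 1 in $\theta$, then $\Phi(\tau,y_1/\delta)$ converges weak-star on $\{w>0\}$ to $\int_0^1\Phi(\tau,\theta)\,d\theta$. This follows from the Riemann–Lebesgue lemma. It holds on $\Sigma$ as well as on $\Omega$, by transversality.

Apply this to $M$ and to $\min(M,1)$, and use (4.3) and (4.4). If $\delta=\delta(q)$ is small enough, the error in (4.8) is at most $1/q$, and the resulting functions $W_q\in\mathcal W$ have three properties as $q\to\infty$:

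- they are bounded in $L^1(X)$;
- they tend to zero in measure outside the box;
- on the box, their integrals against continuous functions converge to those of $w$.

On the box they are also uniformly integrable. Indeed, by (4.5) they are uniformly bounded on $|\tau|\le r-\rho$ for each $\rho>0$. By (4.3), their integral over the rest of the box is at most $C\rho$. So $W_q\to w$ weakly in $L^1$ of the box.

Pass to a subsequence that tends to zero almost everywhere outside the box. By Mazur's theorem, suitable convex combinations of its tails converge to $w$ in $L^1$ of the box. These combinations belong to $\mathcal W$, are bounded in $L^1(X)$, and still tend to zero almost everywhere outside the box. The claim follows.

The attainable functions form a convex cone. Suppose that $\psi\in L^\infty(\Omega)$ satisfies $\int\psi\mu\le0$ on this cone. Take $\chi(y)=\chi_0(y/r)$ in (4.7), with $\chi_0\neq0$ fixed, and let $r\to0$. This gives $\psi(t_0)\le0$ at every Lebesgue point $t_0$. The lemma follows from the Hahn–Banach theorem. ∎

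**Lemma 6.** *Let $v,\psi_1,\dots,\psi_l\in L^2(\Omega)$. There is a random bounded function $Z$ on $X$, with $Z(t)$ standard normal for every $t$, for which*

$$\mathbb E\Big([vZ]+\sum_i|(\psi_i,Z)|\Big)$$

*is as small as we please.*

*Proof.* By changing the signs of $Z$ and the $\psi_i$ where $v<0$, we may assume $v\ge0$. Given $\varepsilon>0$, choose an attainable $\mu$ with

$$\|v-\sqrt\mu\|_2^2\le\|v^2-\mu\|_1<\varepsilon^2.$$

Let $W_k$ be a sequence in $\mathcal W$ attaining $\mu$. Then $\sqrt\mu-\sqrt{W_k}$ is bounded in $L^2(X)$ and tends to zero in measure. Let $e''$ be its part where its modulus exceeds $\varepsilon$. For a late term $W=\sum_{j\ge1} a_j^2$ of the sequence we obtain

$$v-\sqrt W=e'+e'',\qquad\|e'\|_2\le C\varepsilon,\qquad\epsilon_*(\delta)\|e''\|_2\le\varepsilon,$$

where $\delta$ is the measure of $\{e''\neq0\}$.

Let $\xi_j$ be the covector belonging to $a_j$, and let $\gamma_j,\gamma_j'$ be independent standard normal variables. Where $W>0$, put

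$$Z=W^{-1/2}\sum_{j\ge1}a_j\big(\gamma_j\cos(N\xi_j\cdot t)+\gamma_j'\sin(N\xi_j\cdot t)\big).$$

Where $W=0$, put $Z=\gamma_0\cos Nt_1+\gamma_0'\sin Nt_1$. Each $Z(t)$ is standard normal, so $\mathbb E\|eZ\|_2\le\|e\|_2$ for every $e\in L^2(X)$. By (4.1),

$$\mathbb E\|(v-\sqrt W)Z\|_*\le C\varepsilon$$

uniformly in $N$. As $N\to\infty$, the definition of amplitude gives $\mathbb E\big([\sqrt WZ]\big)\to0$. The Riemann–Lebesgue lemma gives $\mathbb E|(\psi_i,Z)|\to0$. ∎

### Proof of the Oscillation Theorem

Since $[\,\cdot\,]$ is a seminorm, we may treat the parts of $v$ on $\Omega$ and on $\Sigma$ separately.

*The interior part.* Fix $\varepsilon>0$ and unit vectors $\psi_1,\dots,\psi_l$ in $L^2(\Omega)$. Consider the stopped random walk

$$Y_0=0,\qquad Y_{j+1}=Y_j+\vartheta\,\mathbf 1_{\{|Y_j|<1\}}\gamma_{j+1},\qquad 0\le j<L=\lceil\vartheta^{-3}\rceil.$$

The probability that $|Y_L|<1$ is at most

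$$\mathbb P(\vartheta|\gamma_1+\dots+\gamma_L|<1)=O(\vartheta^{1/2}).$$

The mean square overshoot is at most $\vartheta^2\,\mathbb E\max_j\gamma_j^2=O(\vartheta^2\log L)$. So we can fix $\vartheta$ with $\mathbb E(|Y_L|-1)^2<\varepsilon^2$.

Let $\Theta_j(x)$ be the expectation of $(|Y_L|-1)^2$ for the walk started from $x$ at step $j$. It is a Borel function with $0\le\Theta_j(x)\le C(1+x^2)$. We construct bounded functions $S_0=0,S_1,\dots,S_L$ on $\Omega$, keeping track of

$$\Pi_j=\int_\Omega(1+v^2)\,\Theta_j(S_j)\,dt.$$

Given $S_j$, let $c_j=\vartheta\mathbf 1_{\{|S_j|<1\}}$. Take $Z$ from Lemma 6, applied to $vc_j$ and the functions $\psi_ic_j$, and put $S_{j+1}=S_j+c_jZ$.

Since each $Z(t)$ is standard normal, $\mathbb E\Pi_{j+1}=\Pi_j$. By Markov's inequality, the event

$$\Pi_{j+1}\le\Pi_j+\varepsilon^2/L$$

has probability at least $\varepsilon^2/(L\Pi_j+\varepsilon^2)$. This bound does not depend on $Z$. If the expectation in Lemma 6 is small enough, some outcome in this event therefore also satisfies

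$$[vc_jZ]+\sum_i|(\psi_i,c_jZ)|\le\varepsilon/L.$$

Fix such an outcome and continue. After $L$ steps,

$$\int_\Omega(1+v^2)(|S_L|-1)^2\,dt\le C\varepsilon^2,\qquad[vS_L]\le\varepsilon,\qquad|(\psi_i,S_L)|\le\varepsilon.$$

Let $s=1$ where $S_L\ge0$ and $s=-1$ elsewhere. Then $|s-S_L|=\big||S_L|-1\big|$. Hence $[vs]\le C\varepsilon$ and $|(\psi_i,s)|\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $l$. Let $\varepsilon\to0$ while the $\psi_i$ exhaust an orthonormal basis.

*The boundary part.* This occurs only in Case II. Since $d\ge2$, surface measure on $\partial D$ has no atoms. So there are signs $s_k(z)$ on $\partial D$ converging weakly to zero. It is enough to show that $B(vs_k)\to0$ in $L^2(\Omega)$.

By linearity and density we may take $v=\psi(\tau)b(z)$, with $\psi\in C_c^\infty(0,T)$ and $b\in L^2(\partial D)$. Let $e_k$ be the harmonic extension of $bs_k$. Harmonic extension is compact from $L^2(\partial D)$ to $L^2(D)$, so $e_k\to0$. Now $B(vs_k)$ equals $\psi e_k$ minus the solution with source $\psi''e_k$ and zero data. Both terms tend to zero. ∎

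## 5. Derivation of Necessary Conditions

By Lemma 2, we may fix $R$ so that $x\mapsto Rf(x,u,\cdot)$ is a contraction in an equivalent norm, uniformly in $u$. For $\zeta\in L^2(\Omega)$ consider the perturbed state equation

$$x=Rf(x,u,\cdot)+h+\zeta,\qquad h\in\mathcal N. \tag{5.1}$$

For given $h$, $\zeta$ and admissible $u$, it has exactly one solution. That solution is Lipschitz in $\zeta$, with a constant independent of $h$ and $u$.

Let $\mathcal A(\zeta)$ be the set of pairs $(x,u)$ so obtained, and let $V(\zeta)$ be the supremum of $J$ on it. By (2.2), $\mathcal A(0)$ is the set of admissible pairs.

**Lemma 7.** *Let $(x_\pm,u_\pm)\in\mathcal A(\zeta_\pm)$ and $\bar\zeta=\frac12(\zeta_++\zeta_-)$. There are pairs $(x_k,u_k)\in\mathcal A(\bar\zeta)$, independent of $F$ and $G$, such that*

$$J(x_k,u_k)\to\tfrac12J(x_+,u_+)+\tfrac12J(x_-,u_-). \tag{5.2}$$

*Proof.* Let $h_\pm$ be the corresponding elements of $\mathcal N$, and put $f_\pm=f(x_\pm,u_\pm,\cdot)$. A bar denotes the average over the two signs.

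Apply the Oscillation Theorem to $v=\frac12(x_+-x_-)$. We obtain signs $s_k$ and elements $h_k\in\mathcal N$ with

$$h_k=vs_k+e_k,\qquad\|e_k\|_*\to0.$$

Let $(\hat x_k,u_k)$ equal $(x_\pm,u_\pm)$ where $s_k=\pm1$. The control $u_k$ is admissible, and $\hat x_k=\bar x+vs_k$. Put $\tilde x_k=\bar x+h_k=\hat x_k+e_k$. Then

$$\tilde x_k-Rf(\tilde x_k,u_k,\cdot)-(\bar h+h_k)-\bar\zeta
=-\tfrac12R\big(s_k(f_+-f_-)\big)+R\big(f(\hat x_k,u_k,\cdot)-f(\tilde x_k,u_k,\cdot)\big).$$

The first term on the right tends to zero in $L^2$, because $R$ is compact. In the second, the argument of $R$ is dominated by $C|e_k|$, so the norm of that term is at most $C\|e_k\|_*$.

Let $x_k$ solve (5.1) with data $u_k$, $\bar h+h_k$ and $\bar\zeta$. The Lipschitz dependence gives $\|x_k-\tilde x_k\|_2\to0$. Therefore $d_k=x_k-\hat x_k\to0$ in $L^p(X)$. Moreover,

$$|F(x_k,u_k,t)-F(\hat x_k,u_k,t)|\le\sum_\pm|F(x_\pm+d_k,u_\pm,t)-F(x_\pm,u_\pm,t)|.$$

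The right side tends to zero in $L^1$, by (3.2) and Vitali's theorem. The same argument applies to $G$. Finally, $J(\hat x_k,u_k)$ tends to the right side of (5.2), since the bounded functions $s_k$ tend weak-star to zero. ∎

*Proof of Theorem 1(a).* We already know that $V(0)\le\mathcal D(\lambda)$ for every $\lambda$, so we may assume $V(0)<\infty$.

By Lemma 7, $V$ is midpoint concave. Taking $h=0$ and a constant control shows that $V$ is bounded below on bounded sets. The inequality $V(\zeta)\le2V(0)-V(-\zeta)$ then bounds it above on bounded sets.

A locally bounded midpoint concave function is continuous and concave. So there is $\eta\in L^2(\Omega)$ with

$$V(\zeta)\le V(0)+(\eta,\zeta)\quad\text{for all }\zeta. \tag{5.3}$$

Put $\lambda=R^*\eta$, the adjoint being taken with respect to $(\cdot,\cdot)$.

Take any $x\in L^2(X)$, any admissible control $u$, and any $h\in\mathcal N$ with $h=x$ on $\Sigma$. Define $\zeta$ by (5.1). Then (5.3) gives

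$$\int_\Omega[H(x,u,\lambda,t)-\eta x]\,dt+\int_\Sigma G(x,t)\,d\sigma+(\eta,h)\le V(0). \tag{5.4}$$

In Case I, $h$ ranges over the whole linear space $\mathcal N$ independently of $x$, so $(\eta,h)=0$. In Case II put $\Gamma\lambda=-B^*\eta$. In both cases $(\eta,h)=-\int_\Sigma h\,\Gamma\lambda\,d\sigma$ for $h\in\mathcal N$. For a solution $x=Rg+h$ we therefore have

$$(\lambda,g)-(\eta,x)=-(\eta,h)=\int_\Sigma x\,\Gamma\lambda\,d\sigma.$$

Taking $x\in C_c^\infty(\Omega)$ shows that $A'\lambda=\eta$. Thus $\lambda$ is an adjoint function, and (5.4) becomes

$$\int_\Omega[H-xA'\lambda]\,dt+\int_\Sigma[G-x\Gamma\lambda]\,d\sigma\le V(0). \tag{5.5}$$

Here $x$ and $u$ need not satisfy any differential equation.

Take a dense sequence in $\mathbb R\times K$. At each $t\in X$, choose among its first $j$ terms the first that maximizes the integrand in (5.5). This defines a bounded measurable $x$ and an admissible control $u$. As $j\to\infty$, monotone convergence gives $\mathcal D(\lambda)\le V(0)$. ∎

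*Proof of necessity in Theorem 1(b).* If $(x^*,u^*)$ is optimal, part (a) gives $\lambda$ with $\mathcal D(\lambda)=J(x^*,u^*)<\infty$. Compare (3.3) with (3.4). The integrands are ordered and the integrals are equal, so the integrands agree almost everywhere. This is (3.5) and (3.6). ∎

## 6. Sufficiency Conditions

*Proof of sufficiency in Theorem 1(b).* This is the argument of [5]. If (3.5) and (3.6) hold, then (3.3) gives $J(x^*,u^*)=\mathcal D(\lambda)$. Every admissible pair has $J\le\mathcal D(\lambda)$. ∎

*Proof of Theorem 1(c).* Denote the left side of (3.7) by $J_0(x,u)$. It is an objective satisfying (3.2), once integrable functions of $t$ are added to $c$ and $c_0$. This does not change the admissible controls. So Lemma 7 applies to $J$ and $J_0$ with the same sequence.

Suppose that some admissible pair has a larger value of $J$ than $(x^*,u^*)$. Apply Lemma 7 to these two pairs. We get an admissible pair that is still better than $(x^*,u^*)$, and whose value of $J_0$ is at most two thirds of the previous one. After finitely many repetitions we reach a better pair satisfying (3.7), a contradiction. ∎

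## 7. Counterexamples

The proof of Theorem 2 in Case I rests on an estimate that rules out the oscillations of Section 4.

**Lemma 8.** *In Case I, suppose either that $\mathcal C$ is flat and $1<p<2$, or that $p=2$. There is a ball $U\subset\Omega$ such that*

$$\|x\|_{L^p(U)}\le C\|x\|_{L^p(\Omega\setminus U)}\qquad\text{for all }x\in\mathcal N. \tag{7.1}$$

*Proof.* Write $\|\cdot\|_{j,p}$ for the norm of $W^{j,p}(\mathbb R^n)$. We first show that

$$\|\varphi\|_p\le C\|P_m(\partial)\varphi\|_{1-m,p} \tag{7.2}$$

for $\varphi$ supported in the unit ball.

For $p=2$ this follows from (2.1). Indeed, Euler's identity and the principal type condition give $|\nabla P_m(\xi)|\ge c|\xi|^{m-1}$.

For a flat cone use the factorization of Lemma 1. The standard elliptic estimate for functions with fixed compact support is

$$\|\varphi\|_{j+m-k,p}\le C\|E(\partial)\varphi\|_{j,p}. \tag{7.3}$$

For any nonzero real linear form $l$ we also have

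$$\|\varphi\|_{j,p}\le C\|l(\partial)\varphi\|_{j,p}. \tag{7.4}$$

To see this, take a vector $e$ of length 4 with $e\cdot\partial$ proportional to $l(\partial)$. Then $\varphi-\varphi(\cdot-e)$ is an average of translates of $e\cdot\partial\varphi$. Multiplying it by a fixed cutoff function recovers $\varphi$.

If $k=0$, then (7.3) gives (7.2). If $k\ge1$, the products $\prod_{i\ne j}l_i$ span the forms of degree $k-1$, because $k=1$ or $n=2$. Hence (7.4) bounds all derivatives of $E(\partial)\varphi$ of order at most $k-1$, in $W^{1-m,p}$, by the right side of (7.2). Now apply (7.3) with $j=k-m$.

Next let $x\in\mathcal N$ and $t_0\in\Omega$. For small $r$, the function $x_r(t)=x(t_0+rt)$ solves $P^r(\partial)x_r=0$ in the unit ball, where $P^r=P_m+rP_{m-1}+\dots+r^mP_0$.

Let $\chi$ be a cutoff function supported in that ball and equal to 1 for $|t|\le\frac12$. The commutator of $P^r(\partial)$ with $\chi$ has order at most $m-1$, and its coefficients vanish for $|t|<\frac12$. So (7.2) gives

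$$\|\chi x_r\|_p\le Cr\|\chi x_r\|_p+C\|x_r\|_{L^p(\frac12<|t|<1)}.$$

For small $r$ this proves (7.1), with $U$ the ball of radius $r/2$ about $t_0$. ∎

*Proof of Theorem 2.* Let $f=0$, let $K$ be a single point, and let $C_1$ be a large constant.

In Case I take $F=\min(|x|^p,1)$ on $U$ and $F=-C_1|x|^p$ on $\Omega\setminus U$. By (7.1), $J\le0$.

In Case II put $U=\Omega$. If $p=2$ or $d=1$, take $F=\min(|x|^p,1)$ and $G=-C_1|x|^p$. We have $\|Bb\|_p\le C\|b\|_p$. For $p=2$ this is the boundedness of $B$. For $d=1$, d'Alembert's formula writes $Bb$ as a finite signed sum of delayed boundary values. So again $J\le0$.

If instead $|b|\le1$ is imposed, take $F=\min(x^2,1)$ and $G=-C_1|x|$. Then $\|Bb\|_2^2\le C\|b\|_2^2\le C\|b\|_1$, and $J\le0$.

In every case $x=0$ is optimal, with value 0. For any $\lambda$, the choices $x=\pm1$ show that the first supremum in (3.4) is at least 1 on $U$. The choice $x=0$ shows that both suprema are nonnegative everywhere. Hence $\mathcal D(\lambda)\ge\operatorname{meas}U>0$. Conditions (3.5) and (3.6) would give $\mathcal D(\lambda)=0$, so they cannot hold. ∎

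## 8. Extensions

I. In Case II, nonzero initial data in $L^2(D)\times H^{-1}(D)$ can be allowed. The nonlinearity may also act in the whole cylinder, provided it satisfies (3.1) there and does not depend on $u$ outside $\Omega$. Subtract the solution with $b=0$ and a fixed constant control. The difference vanishes outside $\Omega$, and the translated data satisfy (3.1) and (3.2). Theorem 1 then applies, with (3.5) imposed in $\Omega$ only.

II. Theorem 1 does not assert that an optimal pair exists, and the $L^2$ norms of the nearly optimal pairs constructed here may be large. It does give a test for existence when the optimal value is finite. If $\lambda$ is any minimizer of $\mathcal D$, the optimal pairs are exactly the admissible pairs that attain the suprema in (3.4) almost everywhere.

III. Variable principal coefficients, terminal costs, and control on only part of the lateral boundary are not treated here. The classification of operators that are not of principal type is also left open.
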